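# Interpolation is Best for Classification: when Infinite ReLU Networks are Optimal and Every Kernel Machine Must Overfit

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel regression on class labels often does best with no regularization. Simon et al. (2023) explained this under a Gaussian universality ansatz, assuming that kernel eigenvalues decay as $i^{-\alpha}$ and squared target coefficients as $i^{-\beta}$. Without noise, zero ridge is then asymptotically optimal exactly when $\beta\ge\alpha$. On image tasks they measured two exponents of similar size.

We derive this eigenstructure from the presence of a decision boundary and work out its consequences with no ansatz. For any input distribution on the sphere with infinite support, and labels from a random teacher, the mean squared target coefficients are asymptotically proportional to the eigenvalues of the ReLU neural tangent kernel (NTK). Ridgeless NTK regression then attains, up to a factor $1+o(1)$, the smallest test error of any rule linear in the labels. For inputs of intrinsic dimension $d>1$, any kernel ridge regression with train/test error ratio $\mathcal R$ loses a factor of at least $1+c\mathcal R^{1+d/2}$. Any model with $k$ features and $n$ samples loses a factor of at least $1+c(n/(n+k))^{1+2/d}$. For uniform inputs and rotation-equivariant rules, the optimality and both lower bounds hold on each fixed task with a generic smooth boundary.

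## 1 Introduction

Wide models that fit their training labels exactly are hard to beat. This has been observed for deep networks and for kernel machines (Belkin et al., 2018; Liang & Rakhlin, 2020). Theory has often shown that interpolation need not be harmful. It is harder to show that a model must interpolate to do its best.

Simon et al. (2023) call the stronger property *obligatory overfitting*. They establish it for a closed-form risk estimate of kernel ridge regression (KRR) on powerlaw tasks. Three questions remain. Why should real tasks have $\alpha\approx\beta$, right at the threshold of their criterion? Does the conclusion hold for the true risk of a neural kernel, whose eigenfunctions are not Gaussian? Could a different kernel do better, perhaps without overfitting?

A full answer for kernel methods would be a statement of the form

$$\frac{\text{test error of the interpolating, infinitely wide ReLU network}}{\text{best test error over all kernels, widths, ridges and stopping times}}\longrightarrow 1,$$

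together with a converse saying that models which do not overfit cannot match it. We prove such statements for noiseless classification under squared loss.

The mechanism is simple. Two inputs at a small angle $\theta$ receive different labels with probability proportional to $\theta$. They also switch a random ReLU gate with probability proportional to $\theta$. The covariance of the labels therefore has the same cusp on the diagonal as the NTK, and at large sample size only the cusp matters.

Our contributions are the following:

- We prove that class labels and the ReLU NTK have asymptotically proportional spectra. In intrinsic dimension $d$, this gives $\alpha=\beta=1+1/d$ (Theorem 1).
- We prove that NTK interpolation is asymptotically optimal among all linear rules, including the leading constant (Theorem 2).
- We prove finite-sample lower bounds that make overfitting and unbounded overparameterization obligatory for every kernel machine (Theorem 3).
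- For uniform inputs, we remove the average over tasks (Theorem 4).

## 2 Related work

**The benefits of width and of overfitting.** Monotonicity of optimally tuned risk was proved for isotropic data by Nakkiran et al. (2021), and for risk estimates of random feature (RF) models by Simon et al. (2023) and Ruben et al. (2024). Defilippis et al. (2024) justify such estimates under concentration assumptions on the eigenfunctions. Predictions based on Gaussian features can fail for common kernels in fixed dimension (Barzilai & Shamir, 2024). Cheng et al. (2022) prove that fitting below the noise floor is necessary in high-dimensional Bayesian linear regression, and Ghosh & Belkin (2023) relate model size to the cost of fitting noise. With fixed label noise, NTK interpolation is inconsistent (Haas et al., 2023). Our labels are noiseless, and our comparison ranges over all kernels at once.

**The spectra of neural kernels and of labels.** The ReLU NTK has the spectral decay of the Laplace kernel (Geifman et al., 2020; Chen & Xu, 2021; Bietti & Bach, 2021). Spigler et al. (2020) study learning curves for Gaussian teachers. The closest work on class labels is that of Tomasini et al. (2022). For a step function in one dimension they compute both exponents, which agree when the density is positive at the step. They obtain the rate $n^{-1/d}$ in higher dimension by a scaling argument. These works concern exponents and function spaces, whereas the optimality of interpolation is a question about leading constants.

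**Optimal linear prediction.** Linear prediction of indicators is known in geostatistics as indicator kriging (Journel, 1983). Stein (1999) showed that a kernel with the correct high-frequency behavior predicts asymptotically optimally, and Kirchner & Bolin (2022) gave necessary and sufficient conditions. Our proof of Theorem 2 adapts their compactness argument to random samples. That sharp interfaces have a universal spectral tail is Porod's law (Porod, 1951). Our version for a fixed boundary is akin to Kuznecov sum formulae (Zelditch, 1992; Wyman & Xi, 2023), where a similar condition on normal geodesics appears. Our bump functions follow Rakhlin & Zhai (2019).

## 3 Preliminaries

The inputs $X=(x_1,\dots,x_n)$ are i.i.d. from a measure $\mu$ with infinite support on the unit sphere $\mathbb S\subset\mathbb R^{m+1}$, where $m\ge2$. The labels $y_i=f_*(x_i)$ are one-hot vectors. We call $\mu$ *$d$-regular* if $\mu(B(x,r))\asymp r^d$ for all $x$ in its support and $0<r\le2$. Densities bounded above and below on compact $d$-dimensional submanifolds are examples.

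**Tasks.** For a bias $b>0$, put $\bar x=(x,b)/\sqrt{1+b^2}$. Let $F$ be a Borel map from some $\mathbb R^J$ to one-hot vectors that is not a.e. constant. For independent standard Gaussian vectors $g,g'$, put
$$N_F(\theta)=\mathbb P\big[F(g)\ne F(g\cos\theta+g'\sin\theta)\big].$$

**Definition 1 (Teacher task).** A *teacher task* is $f_*(x)=F(W\bar x)$, where $W$ has i.i.d. standard Gaussian entries, independent of the inputs, and $s_F:=\sup_{\theta>0}N_F(\theta)/\theta<\infty$.

The last condition holds whenever the classes of $F$ have finite Gaussian surface area (Ledoux, 1994). It covers, for instance, the class predicted by any finite ReLU network with a Gaussian first layer and arbitrary later layers.

**Learning rules.** A *linear rule* predicts $f(x)=\sum_iw_i(x;X)\,y_i$ with scalar weights. The weights may depend on $n$, on $\mu$, on the law of $f_*$ and on an independent random seed. Examples are KRR and RF regression with any kernel and ridge, their early-stopped gradient descent versions, and nearest neighbors. We write
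$$\mathcal E_{\rm te}=\mathbb E|f(x)-f_*(x)|^2,\qquad \mathcal E_{\rm tr}=\mathbb E\,\tfrac1n\textstyle\sum_i|f(x_i)-y_i|^2,\qquad \mathcal R=\mathcal E_{\rm tr}/\mathcal E_{\rm te},$$
where $x\sim\mu$ and the expectations are over all randomness. The quantity $\mathcal R$ is the *fitting ratio* of Simon et al. Let $\mathcal E^*$ be the infimum of $\mathcal E_{\rm te}$ over all linear rules. We consider only rules with finite test error, and zero ridge means the limit $\delta\to0^+$.

**The NTK.** Let $\kappa_0(z)=1-\frac1\pi\arccos z$ and $\kappa_1(z)=z\kappa_0(z)+\frac1\pi\sqrt{1-z^2}$. A fully connected ReLU network with $L\ge1$ hidden layers and a first-layer bias has NTK $\Theta_L$, where
$$\Theta_0=\Sigma_0=\bar x\cdot\bar x',\qquad \Sigma_j=\kappa_1(\Sigma_{j-1}),\qquad \Theta_j=\Theta_{j-1}\kappa_0(\Sigma_{j-1})+\Sigma_j .$$
Its bias need not equal the teacher's. In the infinite-width kernel regime, training to convergence from the zero function gives ridgeless KRR with $\Theta_L$ (Jacot et al., 2018).

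## 4 Class labels have the eigenstructure of the ReLU NTK

A continuous positive semidefinite dot-product kernel can be written $K(x,x')=\sum_\ell a_\ell P_\ell(x\cdot x')$, where $P_\ell$ is the Gegenbauer polynomial with $P_\ell(1)=1$. Let $\gamma_m=\sqrt{2/\pi}\;\mathbb E\chi_m$, where $\chi_m$ is the norm of a standard Gaussian vector in $\mathbb R^m$.

**Definition 2 (Cusp kernel).** $K$ is a *cusp kernel* with slope $s_K\in(0,\infty)$ if all $a_\ell>0$ and $\ell^2a_\ell\to\gamma_ms_K$.

The *task kernel* is $T(x,x')=\mathbb E\langle f_*(x),f_*(x')\rangle$, the probability that $x$ and $x'$ share a class.

**Proposition 1.** *Every ReLU NTK, every Laplace kernel, and the task kernel of every teacher task is a cusp kernel.*

This is the only property of teacher tasks that we use. Although it refers to spherical harmonics, it controls the eigenstructure under every input distribution.

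> **Theorem 1 (The two exponents are equal).** Consider a teacher task and a cusp kernel $K$. Let $(\lambda_i,\phi_i)$ be the eigenpairs of $K$ on $L^2(\mu)$, in decreasing order, and let $v_i=\int f_*\phi_i\,d\mu$. Then
> $$\lim_{i\to\infty}\frac{\mathbb E|v_i|^2}{\lambda_i}=\frac{s_T}{s_K}.$$
> If $\mu$ is $d$-regular, then $\lambda_i\asymp\mathbb E|v_i|^2\asymp i^{-1-1/d}$.

The proofs are in Appendices A to C. The theorem places these tasks exactly on the line $\alpha=\beta$, whatever the teacher, the number of classes or the depth of the student.

## 5 Interpolation with an infinite ReLU network is optimal

> **Theorem 2 (No linear rule does better).** On every teacher task and for every $\mu$, ridgeless KRR with a cusp kernel, and in particular with a ReLU NTK of any depth, satisfies
> $$\lim_{n\to\infty}\mathcal E_{\rm te}/\mathcal E^*=1 .$$
> Moreover $\mathcal E^*\sim s_T\,e_\mu(n)$, where $e_\mu(n)\asymp\mathbb E\,\mathrm{dist}(x,X)$ depends only on $\mu$ and $n$.

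The competitor may know $\mu$ and $F$ and may design a new kernel for every $n$. The NTK interpolant has nothing to tune and still matches it. In particular, no ridge, stopping time, change of activation function or finite set of random features lowers the leading constant.

The second statement says that all teacher tasks on the same inputs share one asymptotic learning curve. The task enters only through the factor $s_T$, the rate at which the label changes per unit angle.

## 6 Overfitting and overparameterization are obligatory for every kernel machine

Theorem 2 leaves open whether a small or well-regularized model could tie with the interpolant. It cannot.

> **Theorem 3 (The price of not overfitting, and of finite width).** Consider a teacher task with $d$-regular inputs, $d>1$. There are constants $c,C>0$, depending only on $\mu$ and $T$, such that the following hold for all $n\ge2$.
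>
> **(a)** KRR with any positive semidefinite kernel and any ridge $\delta\ge0$ satisfies
> $$\mathcal E_{\rm te}/\mathcal E^*\ \ge\ 1+c\,\mathcal R^{1+d/2}.$$
>
> **(b)** Any linear rule whose weight functions $w_i(\cdot\,;X)$ lie in the span of $k$ features in $L^2(\mu)$ satisfies
> $$\mathcal E_{\rm te}/\mathcal E^*\ \ge\ 1+c\Big(\frac n{n+k}\Big)^{1+2/d}.$$
> For every $k\ge n$, some such rule has $\mathcal E_{\rm te}/\mathcal E^*\le1+C(n/k)^{1+2/d}$.
>
> The kernel, ridge and features may depend on $n$. They may also be random, independently of the data and of $f_*$.

**Corollary 1.** *In this setting, any sequence of RF regression models with $\mathcal E_{\rm te}/\mathcal E^*\to1$ has both $\mathcal R\to0$ and $k/n\to\infty$.*

Part (a) is false for general linear rules, since one can corrupt the predictions at the training inputs without changing the test error. It holds for kernel machines, even with discontinuous kernels, because of a swap identity (Lemma 4). A training residual of KRR is a bounded combination of two test residuals, obtained by exchanging the training point with a nearby test point. The proof is in Appendix D.

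## 7 A single task suffices when the inputs are uniform

Now let $\mu$ be uniform, and fix a two-class task $f_*=(1_\Omega,1_{\Omega^c})$, where $\Omega\subset\mathbb S$ is a domain with nonempty smooth boundary $\Gamma$. We call it *generic* if

1. for almost every $p\in\Gamma$, the great circle orthogonal to $\Gamma$ at $p$ is orthogonal to $\Gamma$ at no other point, and
2. $1_\Omega$ has a nonzero spherical harmonic component of every degree.

These conditions hold for a residual set of smooth boundaries (Appendix E). They exclude shapes such as the hemisphere, where each label reveals the label of a distant point.

A linear rule is *equivariant* if $w(Ox;OX)$ has the law of $w(x;X)$ for every rotation $O$. This includes all dot-product kernels and all RF models with isotropic weights.

> **Theorem 4 (Fixed tasks).** Fix a generic task with uniform inputs, and compute all errors on this one task. Let $\mathcal E^*$ be the infimum over equivariant linear rules, which may be chosen with knowledge of $\Omega$. Then Theorem 2 holds, with $s_T$ equal to $\mathrm{area}(\Gamma)$ times a positive constant depending only on $m$. The lower bounds of Theorem 3 hold for equivariant rules, with $d=m$.

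So even an oracle that knows the decision boundary and chooses every eigenvalue of a dot-product kernel gains nothing at leading order over the untuned NTK.

## 8 Discussion

Class labels are discontinuous, so they lie outside the RKHS of the NTK, and it is tempting to call the model misspecified. Our results suggest the opposite view: ***the ReLU NTK is asymptotically the correct covariance for a decision boundary.*** With the correct covariance and no noise, the best linear predictor interpolates. Regularization and finite width both blur the predictor near the training points, and Theorem 3 bounds the cost from below.

The results have limits. They concern squared error and linear rules, so they do not address the 0–1 loss or feature learning. Theorem 2 is asymptotic in fixed dimension and gives no rate for the ratio. For nonuniform inputs we average over a boundary placed independently of $\mu$; a boundary that avoids the data can change the exponents (Tomasini et al., 2022). Finally, Simon et al. measured their exponents with convolutional kernels. Theorem 1 suggests why they found $\alpha\approx\beta$, but it does not cover those kernels.

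## Appendix A: Proof of Proposition 1

Let $N_\ell$ be the dimension of the spherical harmonics of degree $\ell$, which is asymptotic to a constant times $\ell^{m-1}$. Under the uniform measure, $K$ has eigenvalue $a_\ell/N_\ell$ on this space.

**Lemma 1.** *Let $K(t)$ be a power series with nonnegative summable coefficients that is differentiable at $t=-1$. If $K(1)-K(\cos\theta)\sim s\theta$ as $\theta\to0^+$, with $s>0$, then $K(x\cdot x')$ is a cusp kernel with slope $s$.*

*Proof.* By the Funk–Hecke formula (see Azevedo & Menegatto, 2014), the eigenvalue of $t^j$ at degree $\ell$ is
$$\frac{\Gamma(\frac{m+1}2)\,j!}{2^j\,(\frac{j-\ell}2)!\;\Gamma(\frac{j+\ell+m+1}2)}$$
if $j-\ell$ is even and nonnegative, and is zero otherwise. Replacing $\ell$ by $\ell+2$ multiplies this expression by $\frac{j-\ell}{j+\ell+m+1}<1$. So $a_\ell/N_\ell$ is nonnegative and nonincreasing along each parity.

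Fix a parity, let $\sum'$ denote summation over it, and let $\tilde K=\sum'a_\ell P_\ell$ be the even or odd part of $K$. Differentiability at $-1$ gives $\tilde K(1)-\tilde K(\cos\theta)\sim s\theta/2$.

Run Brownian motion on $\mathbb S$ with generator $\Delta$, and let $\theta_u$ be its distance from the start at time $u$. Then $\mathbb EP_\ell(\cos\theta_u)=e^{-u\ell(\ell+m-1)}$, and the case $\ell=1$ gives $\mathbb E\theta_u^2=O(u)$. Also $\theta_u/\sqrt{2u}\to\chi_m$ in law as $u\to0$. Therefore
$${\sum}'a_\ell\big(1-e^{-u\ell(\ell+m-1)}\big)\sim\tfrac s2\sqrt{2u}\;\mathbb E\chi_m .$$
Karamata's theorem (Bingham et al., 1987, Corollary 8.1.7) says that a finite measure $M$ on $[0,\infty)$ with $\int(1-e^{-uy})\,dM\sim A\sqrt u$ has $M(y,\infty)\sim A/\sqrt{\pi y}$. Hence $\sum'_{j>\ell}a_j\sim\gamma_ms/(2\ell)$.

For $\ell$ of the chosen parity, the sum over $\ell<j\le(1+\epsilon)\ell$ is thus asymptotic to $\gamma_ms\epsilon/(2(1+\epsilon)\ell)$. It has about $\epsilon\ell/2$ terms, each at most $((1+\epsilon)^{m-1}+o(1))\,a_\ell$. This gives $\liminf\ell^2a_\ell\ge\gamma_ms(1+\epsilon)^{-m}$. The range $(1-\epsilon)\ell<j\le\ell$ likewise gives $\limsup\ell^2a_\ell\le\gamma_ms(1-\epsilon)^{-m}$. Let $\epsilon\to0$. Monotonicity then forces every $a_\ell$ to be positive. ∎

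*Proof of Proposition 1.* Write $t=x\cdot x'=\cos\theta$ and $z=\bar x\cdot\bar x'=(t+b^2)/(1+b^2)$. A power series in $z$ with nonnegative summable coefficients is also one in $t$. It is analytic at $t=-1$, where $|z|<1$. Also $\arccos z\sim\theta/\sqrt{1+b^2}$. We check Lemma 1 in each case.

*NTK.* The functions $\kappa_0$ and $\kappa_1$ have nonnegative coefficients, so $\Theta_L$ does too. Since $\kappa_1(1)=\kappa_1'(1)=1$, we have $1-\Sigma_j\sim1-z$. Since $\Theta_{j-1}(1)=j$, induction gives $\Theta_L(1)-\Theta_L\sim\frac{L(L+1)}{2\pi}\arccos z$.

*Laplace.* The kernel $e^{-s|x-x'|}=e^{-s\sqrt2\sqrt{1-t}}$ has nonnegative coefficients because $1-\sqrt{1-t}$ does. It is analytic at $-1$ and has slope $s$.

*Task.* Let $F_j$ be the Hermite component of $F$ of degree $j$. Then $T=\sum_j\|F_j\|^2z^j=1-N_F(\arccos z)$. The process $g\cos\theta+g'\sin\theta$ is stationary, so $N_F$ is subadditive. Hence $N_F(\theta_0)\le(\theta_0/\theta)N_F(\theta)+s_F\theta$ for $\theta<\theta_0$, which shows that $N_F(\theta)/\theta\to s_F$ as $\theta\to0$. Finally $s_F>0$, because $N_F(\pi/2)>0$. ∎

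## Appendix B: Error measures and the geometry of cusp kernels

From here on, $c$ and $C$ are positive constants that may depend on $\mu$ and on the cusp kernels involved. They never depend on $n$, $k$ or the competing rule.

For a signed measure $\nu$, write $\nu(g)=\int g\,d\nu$ and
$$\|\nu\|_K^2=\iint K\,d\nu\,d\nu=\sum_\ell\frac{a_\ell}{N_\ell}\sum_Y\nu(Y)^2,$$
where $Y$ runs over an orthonormal basis of the harmonics of degree $\ell$. Any two cusp kernels $K,T$ give equivalent norms. Separating finitely many low degrees, we also find for each $\epsilon>0$ a finite set $\mathcal G$ of polynomials such that
$$\Big|\|\nu\|_T^2-\frac{s_T}{s_K}\|\nu\|_K^2\Big|\le\epsilon\|\nu\|_K^2+\sum_{g\in\mathcal G}\nu(g)^2\quad\text{for all }\nu. \tag{1}$$
Polynomials belong to the RKHS $\mathcal H_K$ because all $a_\ell>0$.

Let $[x]$ be the unit mass at $x$. A linear rule has *error measure* $\nu_x=[x]-\sum_iw_i(x;X)[x_i]$, and $\mathcal E_{\rm te}=\mathbb E\|\nu_x\|_T^2$. Let $\nu_x^K$ be the error measure of ridgeless KRR with $K$. It is $K$-orthogonal to all measures on $X$, so it minimizes $\|\nu_x\|_K$. Consequently
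$$\mathcal E^*=\mathbb E\|\nu_x^T\|_T^2,\qquad \mathcal E_{\rm te}-\mathcal E^*=\mathbb E\|\nu_x-\nu_x^T\|_T^2. \tag{2}$$
The *residual kernel* $T_X(x,x')=\langle\nu_x^T,\nu_{x'}^T\rangle_T$ is positive semidefinite, and $T-T_X$ has rank at most $|X|$.

**Lemma 2.** *Let $T$ be a cusp kernel. For two or more points $x_i$, put $\rho_i=\min_{j\ne i}|x_i-x_j|$. Then*
$$\Big\|\sum_iw_i[x_i]\Big\|_T^2\ge c\sum_i\rho_iw_i^2,\qquad\text{and}\qquad T_X(x,x)\asymp\mathrm{dist}(x,X).$$

*Proof.* By equivalence of norms we may take $T=e^{-|x-x'|}$. View it as a kernel on $\mathbb R^D$ for an odd $D\ge m+1$. Its RKHS is the integer-order Sobolev space $H^{(D+1)/2}$, with an equivalent norm. Let $\psi$ be smooth, equal to $1$ on $B(0,\frac14)$, and supported in $B(0,\frac12)$. The bumps $\psi_i=\psi((\cdot-x_i)/\rho_i)$ with $\rho_i>0$ have disjoint supports. Since $\rho_i\le2$, scaling gives
$$\Big\|\sum_iu_i\psi_i\Big\|_{\mathcal H_T}^2\le C\sum_iu_i^2/\rho_i. \tag{3}$$
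Integrating $\sum_i\rho_iw_i\psi_i$ against $\sum_iw_i[x_i]$ gives $\sum_i\rho_iw_i^2$. Cauchy–Schwarz and (3) now prove the first claim. Applied to $X$ together with $x$, that claim gives the lower bound on $T_X(x,x)$. The upper bound follows from $\|[x]-[x']\|_T^2\le2|x-x'|$. ∎

Suppose $\mu$ is $d$-regular. Put $h=n^{-1/d}$ and $\rho=\mathrm{dist}(x,X)$ for $x$ in the support. Then $\mathbb P[\rho>r]\le e^{-cnr^d}$ and $\mathbb P[\rho\le r]\le Cnr^d$. Integrating, we get uniformly in $x$
$$\mathbb E\rho\asymp h,\qquad \mathcal E^*\asymp h,\qquad\text{and, if }d>1,\quad \mathbb E\rho^{-1}\le C/h. \tag{4}$$

**Lemma 3.** *Let $\mu$ be $d$-regular and $\mu(G)\ge\frac12$. The eigenvalues of a cusp kernel $T$ on $L^2(\mu|_G)$ satisfy $\lambda_j\asymp j^{-1-1/d}$, uniformly in $G$.*

*Proof.* For the upper bound, draw a sample $X$ of size $j$. Since $T-T_X$ has rank at most $j$,
$$j\lambda_{2j}\le\sum_{i>j}\lambda_i\le\int T_X(x,x)\,d\mu .$$
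The right side has mean at most $Cj^{-1/d}$.

For the lower bound, the min–max principle lets us take the Laplace kernel. For $r\le\frac12$, choose a maximal $r$-separated subset of the support. The $r$-balls around its points cover the support, and there are at most $Cr^{-d}$ of them. For small $c'$, those meeting $G$ in mass less than $c'r^d$ account for at most $\frac14$ of the mass. So at least $cr^{-d}$ balls meet $G$ in mass at least $c'r^d$, and a fixed fraction of these have $4r$-separated centers $z$. By (3), on the span of the corresponding bumps $\psi((\cdot-z)/4r)$ we have $\|g\|^2_{L^2(\mu|_G)}\ge cr^{d+1}\|g\|_{\mathcal H_T}^2$. Apply min–max with $r$ a small multiple of $j^{-1/d}$. ∎

## Appendix C: Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $\nu_i=\phi_i\,d\mu$. Then $\|\nu_i\|_K^2=\lambda_i>0$ and $\|\nu_i\|_T^2=\mathbb E|v_i|^2$. The measures $\nu_i/\sqrt{\lambda_i}$ are $K$-orthonormal, so Bessel's inequality gives $\nu_i(g)^2/\lambda_i\to0$ for each $g\in\mathcal H_K$. Divide (1) by $\lambda_i$, let $i\to\infty$, and then let $\epsilon\to0$. The last claim follows from Lemma 3. ∎

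*Proof of Theorem 2.* We first show that any two cusp kernels satisfy
$$\mathbb E\|\nu_x^K\|_T^2\sim\frac{s_T}{s_K}\,\mathbb E\|\nu_x^K\|_K^2. \tag{5}$$

Fix $\epsilon$ and take $\mathcal G$ from (1). On the support of $\mu$, each $g\in\mathcal G$ agrees with its projection $\tilde g$ onto the closed span of $\{K(\cdot,z):z\in\operatorname{supp}\mu\}$ in $\mathcal H_K$. The map $z\mapsto K(\cdot,z)$ is continuous. So there is $r>0$ such that, whenever $X$ is $r$-dense in the support, each $\tilde g$ lies within $\sqrt{\epsilon/|\mathcal G|}$ of the span of the $K(\cdot,x_i)$. The measure $\nu_x^K$ annihilates that span. On this event, the right side of (1) is therefore at most $2\epsilon\|\nu_x^K\|_K^2$.

The event fails with probability at most $C_re^{-c_rn}$, and both norms of $\nu_x^K$ are always bounded. It remains to see that $\mathbb E\|\nu_x^K\|_K^2$ decays more slowly than any exponential. Since the support is infinite, for every $\eta\in(0,1)$ it contains a point $z$ with $\mu(B(z,2r'))<\eta$ for some $r'>0$. By Lemma 2,
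$$\mathbb E\|\nu_x^K\|_K^2\ge c\,r'\mu(B(z,r'))\,(1-\eta)^n .$$
This proves (5).

Now apply (5) twice, the second time with $K$ and $T$ exchanged:
$$\mathcal E^*\le\mathbb E\|\nu_x^K\|_T^2\sim\frac{s_T}{s_K}\mathbb E\|\nu_x^K\|_K^2\le\frac{s_T}{s_K}\mathbb E\|\nu_x^T\|_K^2\sim\mathbb E\|\nu_x^T\|_T^2=\mathcal E^*.$$
For the second statement, take $K=e^{-|x-x'|}$ and $e_\mu(n)=\mathbb E\|\nu_x^K\|_K^2$, and use Lemma 2. ∎

## Appendix D: Proof of Theorem 3

Write $\|\cdot\|=\|\cdot\|_T$ and $\mathcal D=\mathcal E_{\rm te}-\mathcal E^*$. Let $Z$ consist of $n-1$ samples, let $z$ and $x$ be two more, and put $\rho=\mathrm{dist}(z,Z)$. Almost surely all these points are distinct.

### D.1 Exchanging a training point and a test point

Fix a kernel $H$ and a ridge $\delta$. Let $\nu_x$ be the error measure at $x$ of KRR trained on $Z$, and let $\nu_{x|z}$ be that of KRR trained on $Z\cup\{z\}$. Thus $\nu_{z|z}$ is a training residual. Stars denote the same objects for ridgeless KRR with $T$. Put $\Delta_{x|z}=\|\nu_{x|z}-\nu^*_{x|z}\|$.

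**Lemma 4 (Swap inequality).**
$$\|\nu_{z|z}\|\le2\Delta_{z|x}+\tfrac12\Delta_{x|z}+\frac{\|\nu^*_{z|x}\|^2}{\|\nu^*_z\|}.$$

*Proof.* Take $\delta>0$; the case $\delta=0$ follows in the limit. Let $H_Z(x,z)=H(x,z)-H_{xZ}(H_{ZZ}+\delta I)^{-1}H_{Zz}$, which is positive semidefinite. Put $A_x=H_Z(x,x)+\delta$, $A_z=H_Z(z,z)+\delta$, $U=H_Z(x,z)$ and $S=U/A_x$. Block inversion gives
$$\nu_{x|z}=\nu_x-\frac U{A_z}\nu_z,\qquad \nu_{z|x}=\nu_z-S\nu_x,\qquad \nu_{z|z}=\frac\delta{A_z}\nu_z .$$
It follows that
$$\nu_{z|x}+S\nu_{x|z}=\Big(1-\frac{U^2}{A_xA_z}\Big)\nu_z, \tag{6}$$
and so $\nu_{z|z}=\tau(\nu_{z|x}+S\nu_{x|z})$ with $\tau=\delta A_x/(A_xA_z-U^2)$. Since $U^2\le(A_x-\delta)(A_z-\delta)$, the denominator is at least $\delta(A_x+A_z-\delta)$. Hence $0<\tau\le1$ and $\tau|S|\le\frac12$.

Now decompose
$$\nu_{z|x}+S\nu_{x|z}=(\nu_{z|x}-\nu^*_{z|x})+S(\nu_{x|z}-\nu^*_{x|z})+(S-S^*)\nu^*_{x|z}+(\nu^*_{z|x}+S^*\nu^*_{x|z}).$$
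The first term equals $-(S-S^*)[x]$ plus a measure on $Z$. Therefore
$$\Delta_{z|x}\ge|S-S^*|\,\|\nu_x^*\|\ge|S-S^*|\,\|\nu^*_{x|z}\|,$$
which bounds the third term. For the fourth, use the starred version of (6), with $\|\nu_z^*\|^2=A_z^*$ and $\|\nu^*_{z|x}\|^2=A_z^*-(U^*)^2/A_x^*$. Its norm is $\|\nu^*_{z|x}\|^2/\|\nu_z^*\|$. Multiply by $\tau$ and apply the triangle inequality. ∎

### D.2 Proof of part (a)

By symmetry and (2), $\mathcal E_{\rm tr}=\mathbb E\|\nu_{z|z}\|^2$ and $\mathbb E\Delta_{x|z}^2=\mathbb E\Delta_{z|x}^2=\mathcal D$. The left side of Lemma 4 does not depend on $x$, so we may square the inequality and average over $x$ as we please. Fix $0<r\le h$.

*Case 1: $\rho<3r$.* Average over $x\sim\mu$. The square of the last term is at most $\|\nu_z^*\|^2\le C\rho\le9Cr^2/\rho$. This case contributes at most $C\mathcal D+Cr^2\,\mathbb E\rho^{-1}$ to $\mathcal E_{\rm tr}$.

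*Case 2: $\rho\ge3r$.* Average over $\mu$ conditioned on $B(z,r)$, a set of mass at least $cr^d$. By Lemma 2, the square of the last term is again at most $Cr^2/\rho$. On the event $\{\rho\ge3r,\ |x-z|<r\}$, the point $z$ is the unique nearest neighbor of $x$ in $Z\cup\{z\}$. Since $\Delta_{x|z}$ is symmetric in these $n$ training points, its square has integral at most $\mathcal D/n$ over the event. The same holds for $\Delta_{z|x}$, because $x$ is the unique nearest neighbor of $z$ in $Z\cup\{x\}$. This case contributes at most $C\mathcal D/(nr^d)+Cr^2\,\mathbb E\rho^{-1}$.

Put $r=\epsilon h$ and use (4). For all $\epsilon\in(0,1]$,
$$\mathcal E_{\rm tr}\le C\big(\epsilon^{-d}\mathcal D+\epsilon^2\mathcal E^*\big).$$
With $\zeta=\mathcal D/\mathcal E_{\rm te}\in[0,1)$, this gives $\mathcal R\le C(\epsilon^{-d}\zeta+\epsilon^2)$. Choose $\epsilon=\zeta^{1/(d+2)}$, or let $\epsilon\to0$ if $\zeta=0$. Then $\mathcal D/\mathcal E^*\ge\zeta\ge c\mathcal R^{1+d/2}$. ∎

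### D.3 Proof of part (b)

Let $\mathcal V$ be the span of the features. On the training set $Z\cup\{z\}$, the optimal weight function of $z$ is $T_Z(\cdot,z)/T_Z(z,z)$, and $T_Z(z,z)\le C\rho$. By (2) and Lemma 2,
$$\mathcal D\ge c\sum_i\mathbb E\big[\rho_i\|w_i-w_i^*\|^2_{L^2(\mu)}\big]\ge cn\,\mathbb E\big[\rho^{-1}\,\mathrm{dist}_{L^2(\mu)}(T_Z(\cdot,z),\mathcal V)^2\big].$$

Let $G=\{z:\mathrm{dist}(z,Z)\le C_0h\}$. For a large constant $C_0$, (4) and Markov's inequality give $\mu(G)\ge\frac12$ with probability at least $\frac12$. On that event, work in $L^2(\mu|_G)$, and let $\Pi$ project onto the restriction of $\mathcal V$. The operator $(I-\Pi)T_Z$ differs from $T$ by rank at most $n+k-1$. The Eckart–Young theorem and Lemma 3 give
$$\int_G\mathrm{dist}_{L^2(\mu)}(T_Z(\cdot,z),\mathcal V)^2\,d\mu(z)\ge\|(I-\Pi)T_Z\|_{\rm HS}^2\ge\sum_{j\ge n+k}\lambda_j^2\ge c(n+k)^{-1-2/d}.$$
Thus $\mathcal D\ge cnh^{-1}(n+k)^{-1-2/d}=ch\,(n/(n+k))^{1+2/d}$. Since $\mathcal E^*\asymp h$, this is the lower bound.

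For the upper bound, let $(\lambda_j,\phi_j)$ be the eigenpairs of $T$ on $L^2(\mu)$, and project each $w_i^*$ onto $\phi_1,\dots,\phi_k$. Let $\mathbf t(x)$ have entries $\sum_{j>k}\lambda_j\phi_j(x)\phi_j(x_i)$. Then (2) gives $\mathcal D=\mathbb E\,\mathbf t^\top T_{XX}^{-1}\mathbf t$, and Lemma 2 gives $T_{XX}^{-1}\preceq C\,\mathrm{diag}(\rho_i^{-1})$. Applying (4) conditionally on $x_i$,
$$\mathcal D\le Cnh^{-1}\sum_{j>k}\lambda_j^2\le Ch\,(n/k)^{1+2/d}.\qquad∎$$

## Appendix E: Proof of Theorem 4

An equivariant rule has the same train and test errors on $f_*$ as on $f_*\circ O$, for any rotation $O$. So we may take $O$ uniformly random. The resulting task kernel is $T=\sum_\ell\|\Pi_\ell f_*\|^2P_\ell$, where $\Pi_\ell$ projects onto degree $\ell$. The best linear rule for this random task is ridgeless KRR with $T$. That rule is equivariant, so the two meanings of $\mathcal E^*$ agree.

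Appendices B to D use only that $T$ is a cusp kernel. Condition 2 gives positivity of the coefficients, and the next lemma gives their asymptotics.

**Lemma 5.** *Under condition 1, $\ell^2\|\Pi_\ell1_\Omega\|^2\to c_m\,\mathrm{area}(\Gamma)$ for some $c_m>0$.*

*Proof.* Put $q=m-1$. The constants $c_1,c_2>0$ below depend only on $m$. For a uniformly random orthonormal pair $(u,v)$, let $Y(x)=(x\cdot u+i\,x\cdot v)^\ell$. This is a harmonic of degree $\ell$, and a beta integral gives $\|Y\|^2\sim\Gamma(1+\frac q2)\,\ell^{-q/2}$. By Schur orthogonality,
$$\|\Pi_\ell1_\Omega\|^2=N_\ell\|Y\|^{-2}\,\mathbb E\Big|\int_\Omega Y\,d\mu\Big|^2 .$$
The rotation field $\xi(x)=(x\cdot u)v-(x\cdot v)u$ is divergence free and satisfies $\xi\cdot\nabla Y=i\ell Y$. Let $\mathbf n$ be the outer normal to $\Gamma$. For smooth real functions $\chi,\chi'$ on $\Gamma$, define
$$I_\chi=\int_\Gamma\chi\,Y\,\xi\cdot\mathbf n\,dS,\qquad Q_\ell(\chi,\chi')=\ell^{3q/2}\,\mathrm{Re}\,\mathbb E\big[I_\chi\overline{I_{\chi'}}\big].$$
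The divergence theorem gives $\ell^2\|\Pi_\ell1_\Omega\|^2=(c_1+o(1))\,Q_\ell(1,1)$. The product $I_\chi\overline{I_{\chi'}}$ depends only on the oriented great circle through $u$ and $v$.

*Step 1: only orthogonal crossings contribute.* Away from the circle, $Y$ is exponentially small. Near it, $Y=e^{\ell\Phi}$ locally, with $\mathrm{Re}\,\Phi\le0$, and on the circle the spherical gradient of $\Phi$ is $i\xi$. So $\Phi|_\Gamma$ is nonstationary except at orthogonal crossings. Repeated integration by parts gives $I_\chi=O(\ell^{-N})$ for every $N$. This is uniform over any compact set of circles with no orthogonal crossing in $\operatorname{supp}\chi$.

*Step 2: small supports.* Choose $\epsilon_0>0$ small in terms of $\Gamma$, and let $\operatorname{supp}\chi$ have diameter at most $\epsilon_0$. By Step 1, we may restrict to the open set of circles with
$$u=p,\qquad v=\eta\pm\sqrt{1-|\eta|^2}\;\mathbf n(p),$$
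where $p\in\Gamma$ is within $\epsilon_0$ of $\operatorname{supp}\chi$, and $\eta\in T_p\Gamma$ has $|\eta|<\epsilon_0$. Such a circle meets $\Gamma$ nowhere else within $3\epsilon_0$ of $p$, so this parametrization is injective. By Crofton's formula (Santaló, 1976), the invariant measure on circles is a dimensional constant times $dS(p)\,d\eta$.

Parametrize $x\in\Gamma$ near $p$ by its projection $y\in T_p\Gamma$, and let $\mathrm{II}$ be the second fundamental form at $p$. Then $Y=e^{i\ell\eta\cdot y+\ell\Psi(y)}$, where
$$\Psi(y)=-\tfrac12|y|^2+\tfrac12(\eta\cdot y)^2\pm\tfrac i2\sqrt{1-|\eta|^2}\;\mathrm{II}(y,y)+O(|y|^3).$$
For small $\epsilon_0$, we have $\mathrm{Re}\,\Psi\le-|y|^2/4$ on $\operatorname{supp}\chi$. Substituting $y=y'/\sqrt\ell$ and $\eta=\eta'/\sqrt\ell$ gives
$$\ell^{q/2}I_\chi=\int_{\mathbb R^q}e^{i\eta'\cdot y'}g_\ell(y')\,dy'.$$
Here $g_\ell$ and each of its derivatives are bounded by a polynomial times $e^{-|y'|^2/4}$, uniformly in $\ell$, $p$ and $\eta$. Hence $\ell^{q/2}|I_\chi|\le C(1+|\eta'|)^{-q}$. For fixed $\eta'$,
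$$g_\ell(y')\to\pm\chi(p)\,e^{-|y'|^2/2\,\pm\, i\,\mathrm{II}(y',y')/2}.$$
Dominated convergence and Plancherel's theorem in $\eta'$ now give
$$Q_\ell(\chi,\chi)\to c_2\int_\Gamma\chi^2\,dS. \tag{7}$$
The form $Q_\ell$ is positive semidefinite. Using a fixed finite partition of unity, we deduce that $\limsup Q_\ell(\chi,\chi)\le C\int\chi^2\,dS$ for every smooth $\chi$.

*Step 3: gluing.* Let $\Gamma_0$ be the null set of points excluded in condition 1. It is closed, because two orthogonal crossings of one circle are at least $3\epsilon_0$ apart. Take a smooth $\psi$ supported off $\Gamma_0$, and split it by a partition of unity into pieces whose supports have diameter at most $\epsilon_0/2$.

If the supports of two pieces $\chi,\chi'$ meet, polarizing (7) gives $Q_\ell(\chi,\chi')\to c_2\int\chi\chi'\,dS$. If they are disjoint, the circles crossing them orthogonally form two disjoint compact sets, and Step 1 gives $Q_\ell(\chi,\chi')\to0$. So (7) holds for $\psi$. Since $\int(1-\psi)^2\,dS$ can be made arbitrarily small, the last bound of Step 2 gives $Q_\ell(1,1)\to c_2\,\mathrm{area}(\Gamma)$. ∎

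**Remark (Genericity).** The map from the 1-jet of a hypersurface to its normal great circle is a submersion, since rotations act transitively on great circles. So two jets share that circle on a submanifold of codimension $2q=\dim(\Gamma\times\Gamma)$. By multijet transversality (Golubitsky & Guillemin, 1973), a residual set of embeddings has only countably many such pairs, which gives condition 1. For each $\ell$, the condition $\Pi_\ell1_\Omega\ne0$ is open. It is also dense, because one can push the boundary near a point where a chosen harmonic of degree $\ell$ is nonzero. This gives condition 2 on a residual set.
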